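# Worst case ratios for randomized and parallel on-line lot-sizing heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Heuvel and Wagelmans proved that every deterministic on-line heuristic for the economic lot-sizing problem with time-invariant costs has worst case ratio at least 2. We strengthen this theorem in two directions. First, for any $k$ deterministic on-line heuristics there are instances on which all of them have ratio at least $1/(1-(1+1/k)^{-k})$, up to an arbitrarily small error. This bound is tight for every $k$ and equals 2 for $k=1$. Second, and this is our main result, we consider randomized heuristics, with a known horizon $T$ and demand that does not depend on the random choices. Their best worst case ratio is
$$\frac{e}{e-1}-\exp\Big(-\sqrt{2\ln\tfrac{e}{e-1}\cdot\ln T}\pm O(\ln\ln T)\Big).$$
In particular, the limit $e/(e-1)$ is approached more slowly than any power of $1/T$.

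## 1 Introduction

In the economic lot-sizing (ELS) problem, demand over $T$ periods must be met at minimum cost. Each production run incurs a setup cost, and each item in stock incurs a holding cost per period. Throughout this paper both cost parameters are time-invariant. If all demand is known, the problem is solved by the algorithm of Wagner and Whitin (1958). An on-line heuristic has to decide on each setup without seeing later demand.

The worst case ratio of a single deterministic heuristic is well understood. Bitran et al. (1984) give a heuristic with ratio 2, and Vachani (1992) examines how the ratios of several rules depend on $T$. Axsäter (1985) proves a lower bound of 2 for a class of decision rules. Van den Heuvel and Wagelmans (2010) extend that bound to all deterministic on-line heuristics, and they ask for optimal heuristics for general horizons.

The closest results on randomization concern TCP acknowledgment, which is essentially the same problem (see Section 2). There the optimal deterministic ratio is 2 (Dooly et al., 2001). The optimal randomized ratio is $c=e/(e-1)$, by an algorithm of Karlin et al. (2003) and a lower bound of Seiden (2000). Recent work treats tail constraints (Basiak et al., 2026) and additive guarantees (Schiavo, 2026). So we do not claim the limit $c$ as new.

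Two questions remain, and we know of no earlier answer to either. The first is whether one instance can defeat several heuristics at once. This matters to a planner who draws one of $k$ rules at random, or who evaluates $k$ rules in parallel and keeps the cheapest plan. (For other on-line problems, such models were studied by Reingold et al. (1994) and Halldórsson et al. (2002).) We show that, when the horizon is unrestricted, the optimal ratio in both models is exactly
$$c_k=\frac{1}{1-(1+1/k)^{-k}},\qquad c_1=2,\quad c_2=\tfrac95,\quad c_3=\tfrac{64}{37},\ \dots$$
The case $k=1$ of the lower bound is the theorem of Van den Heuvel and Wagelmans.

The second question is how far below $c$ a randomized heuristic can get when it knows the horizon. Put
$$\varphi(T)=\exp\big(-\sqrt{2\ln c\cdot\ln T}\big).$$
We construct a heuristic with ratio $c-\Omega(\varphi(T)(\ln T)^{-7/2})$, and we prove a lower bound of $c-O(\varphi(T)(\ln T)^{1/2})$. Thus the optimal gain over $c$ is determined up to a polylogarithmic factor. The heuristic bets that the current burst of demand will be long, and it raises its stake after each loss. We show that a long sequence of uncompensated losses requires gaps between bursts that grow too fast to fit in the horizon.

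Section 2 contains the definitions. Section 3 constructs the instances for both lower bounds. Section 4 gives an optimal mixture of $k$ heuristics. Section 5 develops the finite horizon heuristic and completes the main result. Section 6 discusses some consequences, and Section 7 concludes.

## 2 Definitions and preliminary observations

By scaling, we take the setup cost and the unit holding cost equal to 1. An instance is a sequence $d=(d_1,\dots,d_T)$ of nonnegative reals with $d_1>0$. A plan is a set $P\subseteq\{1,\dots,T\}$ of setup periods with $1\in P$. If $p(t)$ is its last setup in or before period $t$, its cost is
$$|P|+\sum_{t=1}^T(t-p(t))\,d_t .$$
We write $C^*(d)$ for the minimum cost and $C^H(d)$ for the cost of heuristic $H$.

**Definition 1** A deterministic on-line heuristic decides irrevocably whether $t\in P$, without using $d_{t+1},d_{t+2},\dots$. A randomized on-line heuristic is a probability distribution over deterministic ones. Its worst case ratio is $\sup_d \mathbb E\,C^H(d)/C^*(d)$. We denote by $\rho(T)$ the infimum of these ratios when the instances have $T$ periods and $T$ is known.

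In the results on $k$ heuristics, the instances may have any length and the heuristics are not told it. We put $a=c-1=1/(e-1)$, so that $a>\frac12$ and $c=ea$.

To see the relation with TCP acknowledgment, let packet $t$ arrive $d_t$ time units after packet $t-1$. Read a setup in period $t\ge2$ as an acknowledgment just after packet $t-1$, and the first setup as the final acknowledgment. Holding cost then equals latency. An on-line heuristic becomes an acknowledgment algorithm that knows the next arrival time. Our proofs use no results about that problem.

## 3 Constructing worst case instances

### 3.1 A single round

Our instances consist of long gaps followed by short bursts of demand, as do those of Van den Heuvel and Wagelmans (2010). Seiden (2000) uses a corresponding structure with random stopping.

Let $n\ge2$, $g\ge1$ and $x\in\{0,\dots,n\}$ be integers. A *round* extends an instance ending in period $t_0$ by $g+n$ periods. Period $t_0+g+j$ has demand $1/(ng)$ for $0\le j\le\min\{x,n-1\}$. If $x=n$, the round is *full* and period $t_0+g+n$ has demand $1/g$. All other demands in the round are zero.

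The *reference plan* has setups in period 1 and in period $t_0+g$ of each full round. Let $A$ be the distance to $t_0$ from its last setup before the round.

**Lemma 1** In the round, the reference plan pays at most
$$\min\{1,(x+1)/n\}+(A+2n)/g .$$
For each deterministic on-line heuristic there is a threshold $\theta\in\{0,\dots,n\}$, independent of $x$, with the following property. In the round, the heuristic pays at least $(x+1)/n$ if $x<\theta$, and at least $1+\theta/n$ if $x\ge\theta$.

**Proof** If $x<n$, the reference plan carries a demand of $(x+1)/(ng)\le1/g$ for at most $A+g+n$ periods. If $x=n$, it makes one setup and carries a demand of $2/g$ for at most $n$ periods.

Run the heuristic on the full round. Let $\theta$ be the least $j\ge0$ such that it has a setup in $t_0+1,\dots,t_0+g+j$, and let $\theta=n$ if it has no setup in the round. For any $x$, its decisions up to period $t_0+g+x$ are the same as on the full round. So every demand with index $j<\theta$ that is present costs at least $1/n$. If $x\ge\theta$, the heuristic also pays at least 1, either for a setup or for carrying the last demand. □

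### 3.2 One instance for $k$ heuristics

**Theorem 2** For any deterministic on-line heuristics $H_1,\dots,H_k$ and any $\eta>0$, there is an instance $d$ with $C^{H_j}(d)\ge(c_k-\eta)\,C^*(d)$ for all $j$.

**Proof** Start with $d_1=1$ and append $N$ rounds, each with $g=n(A+2n)$. In a given round, sort the thresholds as $\theta_1\le\dots\le\theta_k$ and put
$$\theta_0=0,\qquad \Delta_i=\frac{\theta_i-\theta_{i-1}}n,\qquad \pi_i=\prod_{l=1}^i\frac1{1+\Delta_l}.$$
Draw $Q\in\{0,\dots,k\}$ with $\Pr(Q\ge i)=\pi_i$, and set $x=\theta_Q$. By Lemma 1, the heuristic with the $i$th threshold pays at least
$$Z_i=\sum_{l=1}^{\min\{i,Q\}}\Delta_l+\mathbf 1[Q\ge i].$$
Because $\Delta_l\pi_l=\pi_{l-1}-\pi_l$, we have $\mathbb EZ_i=1$ for every $i$, conditional on the earlier rounds.

The reference plan pays at most $x/n+2/n$. Since $\sum_l\Delta_l\le1$, the inequality of arithmetic and geometric means gives
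$$\mathbb E[x/n]=1-\pi_k\le1-(1+1/k)^{-k}=1/c_k .$$

For each heuristic, sum its variables $Z$ over the rounds, and do the same for $x/n$. Each of these $k+1$ sums differs from the sum of its conditional means by a martingale with variance at most $4N$. For large $N$, Chebyshev's inequality yields an outcome in which all deviations are at most $N^{2/3}$. On that instance every heuristic has ratio at least
$$\frac{N-N^{2/3}}{1+N(1/c_k+2/n)+N^{2/3}} .$$
Now take $n$ and $N$ large. □

### 3.3 A random instance for a finite horizon

To keep the horizon short, we return to small gaps after each full round. We also let the gaps grow more slowly in rounds that are unlikely to be reached.

**Theorem 3** $\rho(T)\ge c-O\big((\ln T)^{1/2}\varphi(T)\big)$.

**Proof** Let $I=\lfloor\sqrt{2\ln T/\ln c}\rfloor-5$, and assume that $T$ is so large that $I\ge1$. Put $n=\lceil c^I\rceil$, so that $n\ge I$, and
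$$g_{-1}=n,\qquad g_i=\lceil2c^{I-i}\rceil\, g_{i-1}\quad(i=0,\dots,I).$$
A *block* consists of rounds with gaps $g_0,g_1,\dots$ and ends with its first full round. In a round $i<I$ we draw $x$ independently, with $\Pr(x\ge j)=(1-1/n)^j$ for $j=0,\dots,n$. In round $I$ we set $x=n$.

The instance consists of $d_1=1$ followed by $n$ blocks. As $n\le2c^I$ and $3<c^{5/2}$, its length is at most
$$1+4ng_I\le1+4n^2\,3^{I+1}c^{I(I+1)/2}\le c^{(I+5)^2/2}\le T .$$
We pad it with zero demands.

Fix a deterministic heuristic. Given the past, its expected cost in a round $i<I$ is at least
$$\frac1n\sum_{j=0}^{\theta-1}(1-1/n)^j+(1-1/n)^\theta=1$$
by Lemma 1. It also pays at least 1 in round $I$. If $R\ge1$ is the expected number of rounds in a block, then $\mathbb EC^H\ge nR$.

Let $\omega=1-(1-1/n)^n\le1/c+1/n$. In a round $i<I$, both $\mathbb E\min\{1,(x+1)/n\}$ and $\Pr(x<n)$ equal $\omega$. So round $i\le I$ is reached with probability
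$$\omega^i\le c^{-i}(1+c/n)^I\le5c^{-i}.$$
In that round $A\le n+\sum_{j=0}^{i-1}(g_j+n)\le4g_{i-1}$, and hence $(A+2n)/g_i\le3c^{i-I}$. The expected reference cost of a block is therefore at most $\omega R+5c^{-I}+15(I+1)c^{-I}$. Including the first setup, we get
$$\mathbb EC^*\le nR\,\big(1/c+(15I+22)c^{-I}\big).$$

The bound on $\mathbb EC^H$ extends to randomized heuristics by averaging. Hence $\rho(T)\ge c-c^2(15I+22)c^{-I}$, and the theorem follows from $c^{-I}\le c^6\varphi(T)$. □

## 4 An optimal mixture of $k$ heuristics

For $z>0$, define heuristic $H(z)$ as follows. If its last setup is $p$, it makes a setup in period $t>p$ exactly when
$$(s-p)(d_s+\dots+d_t)>z\quad\text{for some } s \text{ with } p<s\le t. \tag{1}$$
This is the rule of Karlin et al. (2003), written for lot-sizing. The holding cost argument below is also theirs (see Basiak et al., 2026, Section 5.1).

Let $f(z)$ be the optimal cost when the first setup is free and every other setup costs $z$. Then $f(0)=0$ and $f(1)=C^*-1$.

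**Lemma 4** The holding cost of $H(z)$ is at most $f(z)$. For $0\le z'<z$, its number of setups after period 1 is at most $(f(z)-f(z'))/(z-z')$.

**Proof** Let plan $P$ attain $f(z)$, with $N$ setups after period 1.

In period $t$ the heuristic pays more holding cost than $P$ only if the last setup $s$ of $P$ is later than the heuristic's last setup $p$. The excess is then $(s-p)d_t$. For fixed $s$, all such periods belong to one lot of the heuristic. Condition (1) fails in the last period of that lot, so their total excess is at most $z$. Summing over the $N$ values of $s$ proves the first claim.

If $p<t$ are consecutive setups of the heuristic, then $P$ has a setup in $(p,t]$. Otherwise, adding the period $s$ of (1) to $P$ would save more than $z$. So the heuristic makes at most $N$ setups after period 1. Finally, $f(z')\le f(z)-(z-z')N$. □

**Theorem 5** Let $\kappa=1+1/k$. Choosing $H(j/k)$ with probability $(c_k-1)\kappa^{j-1}/k$, for $j=1,\dots,k$, gives worst case ratio $c_k$. This is optimal both for mixtures of $k$ deterministic on-line heuristics and for the cheapest of $k$ such heuristics.

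**Proof** The probabilities sum to 1, since $c_k-1=1/(\kappa^k-1)$. Write $f_j=f(j/k)$. By Lemma 4, $H(j/k)$ costs at most $1+f_j+k(f_j-f_{j-1})$. So the expected cost is at most
$$1+(c_k-1)\sum_{j=1}^k(\kappa^jf_j-\kappa^{j-1}f_{j-1})=1+c_k(C^*-1)\le c_kC^* .$$
The cheapest of $k$ plans costs no more than any mixture of them, so Theorem 2 gives optimality in both models. □

## 5 A randomized heuristic for a finite horizon

Fix $T\ge2$ and put
$$J=\lceil\log_2T\rceil,\qquad \delta=\frac1{100\sqrt J},\qquad \lambda=ce^{6\delta}<2 .$$
Section 5.1 describes a basic heuristic with ratio $c$. It combines the greedy dual solution of the ELS problem (see Wagelmans et al., 1992) with the exponential update and rounding of the on-line primal-dual method (Buchbinder et al., 2007). The improvement over $c$ comes from Sections 5.2–5.4.

### 5.1 Loads, setup mass and slack

Each period $s$ has a *load* $L_s$. Initially $L_1=1$ and all other loads are 0. Let $q$ always denote the last period with load 1.

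For $t=2,\dots,T$, feed in the demand $d_t$ continuously. Per unit of demand, each load $L_s$ with $q<s\le t$ grows at rate $s-q$, and a *clock* $y$, which starts at 0, runs at rate $t-q$. If $q$ becomes $t$, the rest of $d_t$ is skipped. This process is on-line, and no load exceeds 1. Let $Y$ be the final value of the clock.

**Lemma 6** $C^*\ge1+Y$.

**Proof** Suppose a plan serves period $t$ from period $p$. Then $t-q\le(t-p)+(p-q)^+$. The last term is the growth rate of $L_p$, and it is zero for $p=1$. Integrating, $Y$ is at most the holding cost of the plan plus its number of setups after period 1. □

From now on we use the clock as the time variable and call $y\in[0,Y)$ a *moment*. Let $\tau(y)$ be the period being fed, with $\tau(y)=1$ for $y<0$. We take the nondecreasing step functions $\tau$ and $q$ to be right-continuous.

The *window* is $W=\{q+1,\dots,\tau\}$. Its size $n=\tau-q$ satisfies $1\le n<T$. The load of $s\in W$ grows at speed $u_s=(s-q)/n\le1$, and the other loads are constant. In particular,
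$$L_s(y)\le y-y'\qquad\text{if } y'\le y\text{ and } s>\tau(y'). \tag{2}$$
Put $M_s=\max_{r\ge s}L_r$ and $G(z)=a(e^z-1)$, so that $G(0)=0$ and $G(1)=1$.

Our heuristic places nonnegative *setup mass* as the clock runs, in a deterministic on-line way. Let $x_t$ be the mass placed while $\tau=t$. Draw $U$ uniformly from $[0,1)$ once. Make a setup in period $t\ge2$ when the interval $(x_2+\dots+x_{t-1},\,x_2+\dots+x_t]$ meets $U+\mathbb Z$.

Let $X_s(y)$ be the mass placed during $[0,y]$ while $\tau\ge s$. We will maintain
$$X_s\ge G(L_s)\qquad\text{for all } s\ge2. \tag{3}$$
Since $X_s$ is nonincreasing in $s$, this implies $X_s\ge G(M_s)$.

**Lemma 7** If (3) holds at all moments, then
$$\mathbb EC^H\le1+\sum_tx_t+\int_0^Y\frac1n\sum_{s\in W}(1-X_s)^+\,dy .$$

**Proof** The probability of a setup in $s,\dots,t$ is $\min\{1,x_s+\dots+x_t\}$. So the expected setup cost is at most $1+\sum_tx_t$. A unit of demand in period $t$ has expected holding cost $\sum_{s=2}^t(1-x_s-\dots-x_t)^+$.

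For demand fed at moment $y$, term $s$ is at most $(1-X_s(y))^+$, which vanishes for $s\le q$. Demand is fed at rate $1/n$ per unit of clock time. If part of $d_t$ is skipped, then $L_t$ has reached 1. In that case (3) and the continuity of $L_t$ give $x_t\ge1$, so period $t$ has no holding cost. □

The *basic rate* of placing mass and the *slack* are
$$b=\max_{s\in W}ae^{L_s}u_s,\qquad \sigma=\frac1n\sum_{s\in W}ae^{M_s}-b .$$
Placing mass at rate $b$ maintains (3), and
$$b+\frac1n\sum_{s\in W}\big(1-G(M_s)\big)=c-\sigma. \tag{4}$$
By the slack of an interval we mean the integral of $\sigma$ over it.

**Lemma 8** We have $\sigma\ge0$. Moreover, let $z\ge0$ and $0<\gamma\le1$. If at least a fraction $\alpha$ of the window has $M_s\ge z+\gamma$ and at least a fraction $\alpha'$ has $M_s\le z$, then
$$\sigma\ge\tfrac\gamma2\min\{\alpha,\alpha'\}.$$

**Proof** If $r$ attains the maximum in $b$, then
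$$\frac{n\sigma}a=\sum_{q<s\le r}(e^{M_s}-e^{L_r})+\sum_{r<s\le\tau}e^{M_s},$$
and all terms are nonnegative. If $L_r\le z$, every period with $M_s\ge z+\gamma$ contributes at least $\gamma$. If $L_r>z$, every period with $M_s\le z$ lies beyond $r$ and contributes at least 1. Now use $a>\frac12$. □

### 5.2 Ripe moments

Let $m=\lceil(q+\tau)/2\rceil$ and $\mu=M_m$. At least half of the window has $M_s\ge\mu$, and at least half has $M_s\le\mu$. Call a moment *ripe* if
$$2\delta\le\mu\le3\delta\quad\text{and}\quad\sigma\le\delta^3/2 .$$
Informally, a burst has just begun after a long gap.

Since $m$ is nondecreasing, $\mu$ only jumps downward, and between jumps it grows at speed at most 1. To rise from at most $2\delta$ to more than $3\delta$, it must spend time at least $\delta$ in $[2\delta,3\delta]$. This gives the following fact.

**Observation 9** If $\mu$ rises from at most $2\delta$ to more than $3\delta$ in an interval without ripe moments, then that interval has slack at least $\delta^4/2$.

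**Lemma 10** A closed interval of length $6J$ in $[0,Y)$ without ripe moments has slack at least $\delta^5$.

**Proof** Suppose its slack is smaller. By Observation 9, either $\mu>2\delta$ throughout the first half, or $\mu\le3\delta$ throughout the second half.

*Case 1: $\mu>2\delta$ on an interval of length $3J$.* We claim that whenever $[y,y+3]$ lies in this interval, some $y'\in[y,y+2]$ has $n(y')\le n(y)/2$. Applying the claim $J$ times gives $n<1$, a contradiction.

Put $h(w)=\tau(w)-q(y)$. For $w\in[y,y+3]$ we have $n(w)\le h(w)$. By (2), the periods in $(\tau(w-\delta),\tau(w)]$ have $M_s\le\delta$ and belong to the window. Lemma 8 gives
$$\sigma(w)\ge\frac\delta4\cdot\frac{h(w)-h(w-\delta)}{h(w)} .$$

Suppose that $h(y+2)\ge\frac54n(y)$. For $w\in[y,y+\delta)$ and $K=\lceil2/\delta\rceil$, the monotonicity of $h$ gives
$$\sum_{i=0}^K\sigma(w+i\delta)\ge\frac\delta4\Big(1-\frac{h(w-\delta)}{h(w+K\delta)}\Big)\ge\frac\delta{20}.$$
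Integrating over $w$ yields slack at least $\delta^2/20$, which is too much. So $\tau(y+2)-\tau(y)<n(y)/4$.

If $n>n(y)/2$ throughout $[y,y+2]$, then period $\tau(y)$ stays in the window, and its load grows at speed more than $\frac12$ for two time units. This is impossible, which proves the claim.

*Case 2: $\mu\le3\delta$ on an interval $[y,y+3J]$.* Let $\tau_i,q_i,m_i$ be the values at moment $y+i/4$, for $0\le i\le2J+3$.

If $m_{i+1}\le\tau_i$, the load of period $\tau_i$ grows at speed at least $\frac12$ between moments $i$ and $i+1$. Then $\mu\ge\frac18$ at the latter moment, which is excluded. So $m_{i+1}>\tau_i$, and hence $q_{i+1}+\tau_{i+1}>2\tau_i$.

By (2), $q_{i+1}\le\tau_{i-2}$ for $i\ge2$. The nonnegative integers $\Delta_i=\tau_{i+1}-\tau_i$ therefore satisfy $\Delta_i>\Delta_{i-1}+\Delta_{i-2}$ for $i\ge2$. Thus $\Delta_2\ge1$, and $\Delta_i\ge2\Delta_{i-2}$ for $i\ge3$. It follows that $\Delta_{2J+2}\ge2^J\ge T$, a contradiction. □

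### 5.3 Bets

A *bet* starts at a ripe moment $y_0$. Let $q_0,\tau_0,n_0$ be the values at that moment. The bet ends at $y_1$, the earliest of

- $y_0+1-6\delta$,
- the first moment with $\tau>\tau_0+\delta^2n_0$,
- $Y$.

It is *won* if $y_1=y_0+1-6\delta$, and *lost* otherwise.

The first bet starts at the first ripe moment. After a bet has ended, the next one starts at the first ripe moment $y\ge y_1+\delta/2$, if there is any. These first moments are well defined because $\mu$ and $\sigma$ are right-continuous. There are finitely many bets, and their timing depends only on the loads. Below, $v=y-y_0$ is the time since the start of the bet.

**Lemma 11** For each bet there are periods $q_0\le r<r'\le\tau_0$ with $r'-r\ge(1-2\delta^2)n_0$ such that the following hold.

(a) At moments with $0\le v\le1-5\delta$, we have $L_s\le1-\delta$ for $s>r$, and hence $q\le r$. Also $L_s\le v$ for $s>\tau_0$.

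(b) On $[y_0,y_1)$ we have $u_{r'}\ge(r'-r)/n\ge1-3\delta^2$. On $[y_0,y_1]$ we have $L_{r'}\ge v+\delta-3\delta^2$.

**Proof** At moment $y_0$, let $r$ be the last period with load at least $4\delta$, and let $r'$ be the last period with load more than $\delta$. By ripeness and Lemma 8, at most a fraction $\delta^2$ of the window has $M_s\ge4\delta$, and at most a fraction $\delta^2$ has $M_s\le\delta$. So $r-q_0\le\delta^2n_0$ and $\tau_0-r'\le\delta^2n_0$.

Part (a) holds because loads grow at speed at most 1. Part (b) follows from $q\le r$ and from $n\le(1+\delta^2)n_0$ on $[y_0,y_1)$. □

The next lemma shows that a lost bet produces slack, unless the next bet has a much larger window.

**Lemma 12** Suppose a bet is lost and the next bet starts at $y_2$, with window size $n_2$. Then $[y_0,y_2)$ has slack at least $\delta^5\min\{1,n_0/n_2\}$.

**Proof** Put $\bar y=y_1+\delta/2\le y_2$, $v_1=y_1-y_0$ and $N=\tau(\bar y)-q_0\ge n_0$. By Lemma 11, the window contains two groups of periods throughout $[y_1,\bar y]$.

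- The periods in $(r,r']$ have $M_s\ge v_1+\delta-3\delta^2$. They form a fraction at least $n_0/(2N)$.
- The periods in $(\tau_0,\tau]$ have $M_s\le v_1+\delta/2$. They form a fraction at least $\delta^2/2$, because $\tau>\tau_0+\delta^2n_0$.

Lemma 8 with $\gamma=\delta/3$ gives $\sigma\ge\delta^3n_0/(12N)$. Therefore
$$\int_{y_1}^{\bar y}\sigma\,dy\ge\frac{\delta^4n_0}{24N}. \tag{5}$$
As $\delta\le1/100$, this suffices if $N\le4n_0$.

Assume that $N>4n_0$, and let $t^*=\lfloor\tau_0+\delta^2n_0\rfloor$. Then $t^*-q_0<N/2$. If $q(y_2)\le t^*$, we have $n_2\ge N/2$, and again (5) suffices.

It remains to treat the case $s:=q(y_2)>t^*$. All periods beyond $t^*$ have load 0 at $y_1$, and so load at most $\delta/2$ at $\bar y$. Since $m(\bar y)\ge q_0+N/2>t^*$, we get $\mu(\bar y)\le\delta/2$. There is no ripe moment in $[\bar y,y_2)$. By Observation 9, we may assume that $\mu\le3\delta$ on this interval.

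Between $\bar y$ and $y_2$, the load $L_s$ rises from at most $\delta/2$ to 1. While $s\in W$ and $L_s\ge\frac12$, at least a fraction $u_s$ of the window has $M$-value at least $\frac12$. Lemma 8 with $z=3\delta$ and $\gamma=\frac14$ then gives $\sigma\ge u_s/16$. Since $u_s$ is the speed of $L_s$, the slack is at least $1/32$. □

We now specify the mass placed during a bet. Each bet has a *target* $B\in(0,\delta^3]$, chosen at its start. Its *stake* is $\beta=aB/(1-12\delta)\le\delta^3$.

Let $S(v)=\beta e^v$ for $0\le v\le1-7\delta$, and let $S$ decrease linearly from there to $S(1-6\delta)=0$. The heuristic places mass $\beta$ at $y_0$, and it places mass at rate $b+S'(v)$ during $[y_0,y_1)$. Outside bets it uses rate $b$.

**Lemma 13** These rates are nonnegative and maintain (3). Moreover,
$$\mathbb EC^H\le1+cY-\int_0^Y\sigma\,dy+\sum_{\text{bets}}E,$$
where $E=-B$ for a won bet and $E=(\lambda-1)B$ for a lost bet.

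**Proof** During a bet, Lemma 11(b) gives
$$b\ge ae^{v+\delta-3\delta^2}(1-3\delta^2)\ge ae^v(1+\delta/2)\ge ae^v+\delta/4 .$$
We have $S\le3\delta^3$ and $S'\ge-3\delta^2\ge-\delta/4$. So mass is placed at rate at least $ae^v$. This maintains (3) for $s>\tau_0$, because those periods have $L_s\le v$. For $2\le s\le\tau_0$, all mass placed during the bet counts towards $X_s$, and so
$$X_s\ge G(L_s)+S(v). \tag{6}$$
Thus (3) always holds.

Consider $s\in(r,r']$ during the bet. By Lemma 11, $L_{r'}$ exceeds all loads beyond $\tau_0$. So $M_s$ is attained in a period at most $\tau_0$, and (6) gives $X_s\ge G(M_s)+S$. Also $G(M_s)+S\le G(1-\delta)+3\delta^3\le1$. Hence
$$(1-X_s)^+\le1-G(M_s)-S .$$
These periods form a fraction at least $1-3\delta^2$ of the window. Compared with (4), a bet of duration $v_1$ therefore adds at most
$$S(v_1)-(1-3\delta^2)\int_0^{v_1}S(v)\,dv \tag{7}$$
to the bound of Lemma 7.

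For $v_1\le1-7\delta$, expression (7) equals $\beta(1+3\delta^2(e^{v_1}-1))$, and after that it decreases. So it never exceeds
$$(1+\delta)\beta\le a(1+15\delta)B\le(\lambda-1)B .$$
For a won bet we have $S(v_1)=0$, and (7) is at most
$$-(1-3\delta^2)(e^{1-7\delta}-1)\beta\le-(1-3\delta^2)(1-7c\delta)\frac\beta a\le-(1-12\delta)\frac\beta a=-B .\qquad\square$$

### 5.4 Choosing the targets

Define
$$I=\Big\lceil\sqrt{2\ln T/\ln\lambda}\Big\rceil,\qquad D_0=\frac{\delta^5\lambda^{-I}}{12},\qquad D_{i+1}=D_0+\lambda D_i,\qquad \varepsilon=\frac{D_0}{12J}.$$
Since $\lambda/(\lambda-1)\le e<3$, we have $D_i\le\delta^5\lambda^{i-I}/4$.

Each bet gets a *level* $i$ and uses the target $D_i$. The first bet has level 0. Suppose a bet has level $i$, and let $\Sigma$ be the slack between its start and the start of the next bet. The next bet has level 0 if the present bet is won or if $\Sigma\ge2\lambda D_i$. Otherwise it has level $i+1$. This rule is on-line, and it completes the description of the heuristic.

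**Lemma 14** No bet has level above $I$. In particular, all targets are at most $\delta^3$.

**Proof** Suppose the level rises from $i\le I$ to $i+1$, and let $n,n'$ be the window sizes at the starts of the two bets. By Lemma 12, which does not involve the targets,
$$\delta^5\min\{1,n/n'\}\le\Sigma<2\lambda D_i\le\delta^5\lambda^{i-I}.$$
Hence $n'>\lambda^{I-i}n$. A bet of level $I+1$ is immediately preceded by bets of levels $0,1,\dots,I$. Its window would therefore be larger than $\lambda^{I(I+1)/2}\ge T$, which is impossible. □

**Proposition 15** On every instance with $T$ periods, the heuristic satisfies $\mathbb EC^H\le(c-\varepsilon)C^*$.

**Proof** Cut $[0,Y)$ into pieces at the starts of the bets. Consider a piece with length $\ell$ and slack $\Sigma$. It has no ripe moment after its first time unit, so Lemma 10 gives $\ell\le1+6J(1+\Sigma/\delta^5)$. Therefore
$$\varepsilon\ell\le D_0+\Sigma/2. \tag{8}$$

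Let $F$ be the running sum of $\varepsilon\ell-\Sigma+E$ over the completed pieces. Here $E$ is as in Lemma 13, with $E=0$ for the piece before the first bet. We claim that $F\le D_i$ whenever a bet of level $i$ starts.

For the first bet, this follows from (8). Suppose it holds at the start of a bet of level $i$. By (8), at the end of its piece
$$F\le D_i+D_0+E-\Sigma/2 .$$
If the bet is won, this is at most $D_0$. If it is lost, it equals $D_0+\lambda D_i-\Sigma/2$. That is at most $D_{i+1}$, and at most $D_0$ when $\Sigma\ge2\lambda D_i$. This proves the claim.

The same computation and Lemma 14 show that the final value of $F$ is at most $D_0+\lambda D_I\le\delta^5$. By Lemmas 13 and 6,
$$\mathbb EC^H\le1+\delta^5+(c-\varepsilon)Y\le(c-\varepsilon)(1+Y)\le(c-\varepsilon)C^* .\qquad\square$$

We can now state the main result.

**Theorem 16** There are constants $K_1,K_2>0$ such that, for all $T\ge2$,
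$$K_1(\ln T)^{-7/2}\,\varphi(T)\;\le\;\frac e{e-1}-\rho(T)\;\le\;K_2(\ln T)^{1/2}\,\varphi(T).$$

**Proof** The right inequality is Theorem 3. For the left one, note that $\delta\sqrt{\ln T}$ is bounded. Hence
$$I\ln\lambda\le\sqrt{2(\ln c+6\delta)\ln T}+\ln2=\sqrt{2\ln c\cdot\ln T}+O(1).$$
So $\varepsilon=\delta^5\lambda^{-I}/(144J)=\Omega\big((\ln T)^{-7/2}\varphi(T)\big)$, and Proposition 15 applies. □

## 6 Consequences of the results

### 6.1 Heuristics that look ahead

A heuristic has look-ahead $l$ if its decision in period $t$ may use $d_1,\dots,d_{t+l}$. The stretching argument of Van den Heuvel and Wagelmans (2010) carries over to our setting.

**Proposition 17** For each fixed $l$, Theorems 2 and 16 also hold for heuristics with look-ahead $l$, with $K_2$ depending on $l$.

**Proof** Given $d$, let $d'$ have demand $d_t/(l+1)$ in period $1+(l+1)(t-1)$ and zero demand elsewhere. Then $C^*(d')\le C^*(d)$.

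Run the heuristic on $d'$. Move each setup forward to the nearest period of the form $1+(l+1)(t-1)$, and drop it if none remains. This gives a plan for $d$ at no greater cost, and its decision for period $t$ uses only $d_1,\dots,d_t$. So the lower bounds transfer, with horizon $\lfloor T/(l+1)\rfloor$ in Theorem 3. For fixed $l$ this changes $\varphi$ by a bounded factor. The upper bound needs no look-ahead. □

### 6.2 The length of hard instances

By Theorem 16, the shortest horizon on which every randomized heuristic has worst case ratio at least $c-\eta$ is
$$\exp\Big((1+o(1))\,\frac{\ln^2(1/\eta)}{2\ln c}\Big)\qquad(\eta\to0).$$
So no distribution over instances of length polynomial in $1/\eta$ can establish this bound. The instances of Section 3.3 have optimal length, up to a factor $1+o(1)$ in the exponent.

## 7 Conclusion

The lower bound of 2 for on-line lot-sizing is the first member of a sequence of tight bounds $c_k$ for $k$ heuristics. For arbitrary randomized heuristics with a known horizon, we determined the distance between the optimal ratio and $e/(e-1)$ up to a factor $O((\ln T)^4)$. We have not found the exact logarithmic factor, or the exact value of $\rho(T)$ for individual horizons. Both are left for further research.
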